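# BOUNDARY-CONTROL PROBLEMS WITH CONVEX COST: THE EXACT TURNPIKE AND A SHARP LOG-LOG CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a time-independent convex cost can force the optimal trajectories of a linear parabolic boundary-control system to be exactly zero, except near the two ends of the time interval. Suppose that the control operator is unbounded of order less than $1/2$, that the system is null controllable in every time $\sigma$ with cost $C(\sigma)$, and that $\log\log(e+C)$ is integrable at $0$. For every $\tau>0$ and $\theta\in(0,1)$ we construct a convex state cost of class $C^{1,\theta}$ such that, with quadratic control cost, all optimal trajectories on $[t,T]$ vanish on $[t+\tau,T-\tau]$. This holds for every initial state and every nonnegative convex terminal cost that is bounded on bounded sets. The result covers Neumann control of the heat equation. The log-log condition is sharp as a condition on the growth of $C$, and $\theta=1$ is impossible when the generator is self-adjoint.

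AMS Subject Classifications: 49K20, 49J20, 93B05.

## 1. Introduction

We consider the state equation

$$y'(s)=Ay(s)+Bu(s),\quad s\in[t,T],\qquad y(t)=x, \tag{1}$$

where $A$ generates an analytic semigroup on a Hilbert space $H$ and $B$ is unbounded of order $\gamma<1/2$. The functional to be minimized is

$$J(t,x,u)=\int_t^T[g(y(s))+h(u(s))]\,ds+\phi_0(y(T)), \tag{2}$$

with $g$, $h$ and $\phi_0$ convex, and $W(t,x)$ denotes its minimum. This is the class of problems for which Faggian [6] proved the maximum principle. The precise hypotheses are listed in Section 3.

The point of this class is that the costs need not be quadratic, so it is natural to look for behavior that quadratic costs cannot produce. Our question is the following. *Can $g$ be chosen so that the initial state and the terminal cost have no influence at all on the optimal trajectory outside two layers of fixed width?*

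Our main result, Theorem 5.1, answers this in terms of the cost $C(\sigma)$ of null controls in time $\sigma$. Suppose that

$$\int_0^1\log\log(e+C(\sigma))\,d\sigma<\infty. \tag{3}$$

Then for every $\tau>0$ and $\theta\in(0,1)$ there is a convex $g\in C^{1,\theta}$ such that every optimal trajectory satisfies

$$y(s)=0,\qquad t+\tau\le s\le T-\tau .$$

The same $g$ works for all $x$, $\phi_0$ and $T-t\ge2\tau$, and for all admissible $h$ with $h(u)\le|u|^2$. It follows that the value function forgets its terminal datum in finite time: $W(t,x)=V(x)+\text{const}$ for $T-t\ge2\tau$, with $V$ independent of $\phi_0$.

Three further results, all for $h=\frac12|\cdot|^2$, mark the limits of this phenomenon.

- For every nonincreasing bound on $C$ that is at least $e^{1/\sigma}$ and violates (3), some system obeys the bound up to a constant, and yet no convex cost drives its generic states to zero (Theorem 6.1). So null controllability in every time is not enough.
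- If $A$ is self-adjoint, no $g\in C^{1,1}$ with $g(0)=0$ works (Theorem 6.3).
- For the heat equation and small $\tau$, no cost $\int_\Omega g_0(y)\,d\xi$ with $g_0(0)=0$ works (Proposition 6.4).

We recall the closest earlier work. For quadratic costs, optimal trajectories are exponentially close to a steady state away from the endpoints; see Porretta and Zuazua [16] and Grüne, Schaller and Schiela [8]. Exact arrival at the steady state was studied by Gugat, Schuster and Zuazua [9]. Their Hilbert space results on the full state concern exactly controllable systems, and the arrival time $t_0$ is written into the cost, through a maximum over $[t_0,T]$ or a weight $1/(s-t_0)$. In finite dimension, Weng, Chitour and Mason [20] obtain arrival in a state-dependent time from autonomous, homogeneous convex costs on an infinite horizon. They mention a fixed arrival time as a possible extension. These results do not treat arbitrary terminal costs. We know of no earlier exact turnpike theorem with autonomous cost for boundary control of the heat equation.

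Our construction passes through a sequence of increasing decay rates. This idea goes back to Lebeau and Robbiano [12]. It was used for finite-time stabilization of heat equations by Coron and Nguyen [4] and by Xiang [21], and with state-dependent switching by Polyakov, Coron and Rosier [15]. Those authors choose the control. Here the control is dictated by optimality, so all the rates must be encoded in one convex function, and the backward influence of $\phi_0$ must be removed as well.

The scalar system $y'=u$ is a useful guide. Its extremals solve $y''=g'(y)$, and for even $g$ the relevant condition is $\int_0^\infty g^{-1/2}<\infty$. This combines the Keller–Osserman condition at infinity [10] with the dead-core condition at zero [19].

Section 2 fixes the notation. Section 3 states the hypotheses and verifies them for the Neumann problem. We construct $g$ in Section 4, prove the main theorem in Section 5, and prove the negative results in Section 6.

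## 2. Notation and preliminary results

The state space $H\ne\{0\}$ and the control space $U$ are real separable Hilbert spaces. Both norms are written $|\cdot|$.

- $\|\cdot\|_I$ is the $L^2$ norm on a time interval $I$, and $K$ is a constant that may change from line to line.
- A *Hilbert norm* is a norm on $H$ that is equivalent to $|\cdot|$ and comes from a scalar product.
- $C^{1,\theta}$ is the class of Fréchet differentiable functions whose gradient is $\theta$-Hölder on bounded sets.

We use two elementary facts. First, if $X$ is a Hilbert space and $\pi\in L(X,H)$ is onto, then the *quotient norm* $\min\{|\xi|_X:\pi\xi=x\}$ is a Hilbert norm.

Second, let $\varphi\ge0$ be convex with $\varphi(0)=0$, and let $\xi\in\partial\varphi(x)$. The subgradient inequality at the points $0$ and $z/\mu$ gives

$$\varphi(x)\le\langle\xi,x\rangle,\qquad \langle\xi,z\rangle\le\mu\big[\langle\xi,x\rangle+\varphi(z/\mu)\big]\quad\text{for all } z \text{ and all } \mu>0. \tag{4}$$

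## 3. Setting of the problem and an example

The following hypotheses are those of [6].

**(H0)** $A$ generates an analytic semigroup on $H$.

**(H1)** $(\omega-A)^{-\gamma}B\in L(U,H)$ for some $\gamma\in[0,1/2)$ and some $\omega$ above the growth bound of the semigroup.

**(H2)** $g,\phi_0:H\to[0,\infty)$ are convex, continuous and bounded on bounded sets.

**(H3)** $h:U\to[0,\infty]$ is convex, proper and lower semicontinuous, and $h(u)\ge\alpha|u|^2-\alpha'$ for some $\alpha,\alpha'>0$.

The shift $\omega$ is not written in [6]. It is immaterial there, since the estimate $\|(\omega-A)^\gamma e^{sA}\|\le Ks^{-\gamma}$ is needed only on bounded intervals.

A *trajectory* $(z,v)$ is a mild solution of $z'=Az+Bv$ with $v\in L^2$. Trajectories are continuous in $H$, and there is $M\ge1$ such that

$$|z(s)|\le M\big(|z(r)|+\|v\|_{(r,s)}\big),\qquad 0\le s-r\le1. \tag{5}$$

**Proposition 3.1** ([6, Theorems 4.6 and 6.9, Proposition 6.6]; see also [2, Chapter 4]). *Under (H0)–(H3), optimal controls exist. For each optimal pair $(y,u)$ there are $q\in L^\infty(t,T;H)$ and a costate $p\in C([t,T];H)$ such that*

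$$p(s)=e^{(T-s)A^*}p(T)+\int_s^Te^{(r-s)A^*}q(r)\,dr,\qquad p(T)\in\partial\phi_0(y(T)),$$

*and, almost everywhere, $q\in\partial g(y)$ and $w:=-B^*p\in\partial h(u)$.*

By (H1), $w\in L^2(t,T;U)$. Inserting the two variation-of-constants formulas and using Fubini's theorem, we get

$$\langle p(s_1),z(s_1)\rangle-\langle p(s_2),z(s_2)\rangle=\int_{s_1}^{s_2}\big[\langle q,z\rangle+\langle w,v\rangle\big]\,ds \tag{6}$$

for every trajectory $(z,v)$ on $[s_1,s_2]\subset[t,T]$.

Let $C(\sigma)$ be the least constant such that every $x$ can be steered to $0$ in time $\sigma$ by a control of $L^2$ norm at most $C(\sigma)|x|$. The function $C$ is nonincreasing. Our additional hypothesis is the following.

**(H4)** $C(\sigma)<\infty$ for all $\sigma>0$, and (3) holds.

**Definition 3.2.** The pair $(g,h)$ has the *exact turnpike property with width $\tau$* if every optimal trajectory vanishes on $[t+\tau,T-\tau]$, for all $x\in H$, all $\phi_0$ as in (H2), and all $T-t\ge2\tau$.

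**The heat equation with Neumann control.** Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain. The example of [6] is

$$y_s=(\Delta+c^2)y\ \text{ in }\Omega,\qquad \partial_\nu y=u\ \text{ on }\partial\Omega, \tag{7}$$

with $H=L^2(\Omega)$ and $U=L^2(\partial\Omega)$. It satisfies (H0), and (H1) with any $\gamma\in(1/4,1/2)$; see [11].

To verify (H4), let $\sigma\le1$ and let the system evolve freely for a time $\sigma/2$. The state then has $H^1$ norm at most $K\sigma^{-1/2}|x|$. Extend it to an $H^1_0$ function on a ball containing $\overline\Omega$. By [7], the Dirichlet problem in that ball can be steered to zero in time $\sigma/2$, at cost $e^{K/\sigma}$, from an open set disjoint from $\overline\Omega$. The controlled solution has $L^2(H^2)$ norm at most $e^{K/\sigma}|x|$, and its normal derivative on $\partial\Omega$ is a null control for (7). Hence $C(\sigma)\le e^{K/\sigma}$, and (H4) holds.

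## 4. Construction of the cost

In this section we assume (H0), (H1) and (H4). We say that a Hilbert norm $N$ *has rate $\lambda$* if every $x\in H$ is the initial state of a trajectory $(z,v)$ on $[0,\infty)$ with

$$\|v\|_{(0,\infty)}\le2N(x),\qquad N(z(s))\le4Me^{-\lambda s}N(x)\quad(s\ge0). \tag{8}$$

The constants in (8) do not depend on $\lambda$. We first obtain such norms from the exponentially weighted regulator problem of [1].

**Lemma 4.1.** *For $\lambda\ge1$ set*

$$|x|_\lambda^2=|x|^2+Q_\lambda(x),\qquad Q_\lambda(x)=\min\int_0^\infty e^{2\lambda s}\big(\lambda|z|^2+|v|^2\big)\,ds,$$

*where the minimum is over trajectories with $z(0)=x$. Then $|\cdot|_\lambda$ is a Hilbert norm, it is nondecreasing in $\lambda$, and*

$$|x|\le|x|_\lambda\le2M\sqrt\lambda\,e^{\lambda\sigma}(1+C(\sigma))\,|x|,\qquad 0<\sigma\le1. \tag{9}$$

*The minimizer satisfies $\|v\|_{(0,\infty)}\le|x|_\lambda$ and $|z(s)|_\lambda\le4Me^{-\lambda s}|x|_\lambda$.*

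**Proof.** A null control in time $\sigma$, extended by zero, gives (9) by (5). The triples $(z(0),z,v)$ with finite weighted integral form a Hilbert space, and $|\cdot|_\lambda$ is the corresponding quotient norm. Monotonicity in $\lambda$ and the bound on $v$ are clear.

Using the tail of the minimizer as a competitor gives $Q_\lambda(z(s))\le e^{-2\lambda s}Q_\lambda(x)$. We also have

$$|z(s)|^2\le2e^2M^2e^{-2\lambda s}|x|_\lambda^2 .$$

For $s\le1/\lambda$ this follows from (5) with $r=0$. For $s>1/\lambda$, square (5) and average over $r\in(s-1/\lambda,s)$. This gives

$$|z(s)|^2\le2M^2\int_{s-1/\lambda}^s\big(\lambda|z|^2+|v|^2\big)\,dr\le2e^2M^2e^{-2\lambda s}Q_\lambda(x).$$

Since $1+2e^2M^2\le16M^2$, the proof is complete. □

The norms $|\cdot|_\lambda$ and $|\cdot|_{2\lambda}$ may differ by a very large factor. We join them in small steps, using the quadratic $K$-functional of interpolation theory [3]. This is the only place where (3) is used.

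**Lemma 4.2.** *For every $\varepsilon_0>0$ there are Hilbert norms $N_k$ and numbers $\lambda_k\ge1$, $k\in\mathbb Z$, with $N_{-k}=N_k$ and $\lambda_{-k}=\lambda_k$, such that:*

*(i) $|x|\le2N_k(x)$ and $\frac12N_k\le N_{k+1}\le2N_k$ for all $k$;*

*(ii) $\lambda_k\le\lambda_{k+1}\le2\lambda_k$ for $k\ge0$, and $\sum_{k\in\mathbb Z}1/\lambda_k\le\varepsilon_0$;*

*(iii) $N_k$ has rate $\lambda_k$.*

**Proof.** Let $m_n\ge0$ be the least integer with $|\cdot|_{2^{n+1}}\le2^{m_n}|\cdot|$. We first show that

$$\sum_n(m_n+1)2^{-n}<\infty. \tag{10}$$

Let $\sigma_n$ be the length of the interval $\{\sigma\in(0,1]:\log(1+C(\sigma))>2^{n/2}\}$. By (3),

$$\sum_{n\ge0}\sigma_n=\int_0^1\#\{n\ge0:2^{n/2}<\log(1+C(\sigma))\}\,d\sigma<\infty.$$

For large $n$, (9) with $\sigma=\sigma_n+2^{-n}$ gives $m_n+1\le K(n+2^n\sigma_n+2^{n/2})$. This proves (10).

For $0\le i\le m_n$ define the quotient norm

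$$N_{n,i}(x)^2=\min\big\{4^i|x'|_{2^n}^2+|x''|_{2^{n+1}}^2:\ x'+x''=x\big\}.$$

Clearly $N_{n,i}\le N_{n,i+1}\le2N_{n,i}$. Since $|\cdot|_{2^n}\le|\cdot|_{2^{n+1}}\le2^{m_n}|\cdot|_{2^n}$, we also have

$$2^{-1/2}|\cdot|_{2^n}\le N_{n,0}\le|\cdot|_{2^n},\qquad 2^{-1/2}|\cdot|_{2^{n+1}}\le N_{n,m_n}\le|\cdot|_{2^{n+1}}.$$

In particular, $N_{n,m_n}$ and $N_{n+1,0}$ differ by a factor of at most $\sqrt2$.

Given $x$, take the minimizing decomposition and add the two trajectories that Lemma 4.1 provides for $x'$ and $x''$. The sum satisfies (8) with $N=N_{n,i}$ and $\lambda=2^n$.

Finally, list the norms $N_{n,i}$ with $n\ge n_0$ in lexicographic order as $N_0,N_1,\dots$, and attach to $N_{n,i}$ the rate $2^n$. Extend both sequences evenly to $\mathbb Z$. By (10), the sum in (ii) is at most $\varepsilon_0$ when $n_0$ is large. □

Given $\theta\in(0,1)$, fix $R\ge16$ such that $(R/4)^{1-\theta}>8$. Let $\eta(r)$ equal $0$ on $[0,1]$, $(r-1)^2$ on $[1,2]$, and $2r-3$ on $[2,\infty)$. The cost is

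$$g(x)=\sum_{k\in\mathbb Z}c_k\,\eta\big(R^kN_k(x)\big),\qquad c_k=\lambda_kR^{-2k}. \tag{11}$$

Note that

$$\tfrac12R^{-2}c_k\le c_{k+1}\le2R^{-2}c_k. \tag{12}$$

**Proposition 4.3.** *The function $g$ is even, satisfies (H2), belongs to $C^{1,\theta}$, and vanishes only at $0$. Moreover, for every $k\in\mathbb Z$,*

$$N_k(x)\le R^{-k}\ \Longrightarrow\ g(x)\le c_k, \tag{13}$$

$$g(x)<c_k\ \Longrightarrow\ N_k(x)<2R^{-k}. \tag{14}$$

**Proof.** Suppose $N_k(x)\le R^{-k}$. By Lemma 4.2(i), the terms of (11) with index at most $k$ vanish. Since $\eta(r)\le2r$, the term with index $k+i$ is at most $2c_k(4/R)^i$. Summing over $i\ge1$ gives (13). Implication (14) follows from $\eta(2)=1$, and it shows that $g$ vanishes only at $0$.

We have $N_k\le K2^{|k|}|\cdot|$. Hence every bounded set lies in $\{N_k\le R^{-k}\}$ for some negative $k$. On that set $g$ is bounded, and only finitely many terms with negative index are present. Each term is even and convex.

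For a Hilbert norm $N$, the gradient of $\eta\circ N$, computed and measured in that norm, is bounded by $2$ and is $2$-Lipschitz. So for $k\ge0$ the gradient of the $k$th term is bounded by $K(4/R)^k$ and has Lipschitz constant at most $K8^k$. Its $\theta$-Hölder seminorm is therefore at most $K[(4/R)^{1-\theta}8^\theta]^k$. This is summable by the choice of $R$. □

## 5. The exact turnpike

**Theorem 5.1.** *Assume (H0), (H1) and (H4), and let $\tau>0$ and $\theta\in(0,1)$. There is an even function $g\in C^{1,\theta}$, satisfying (H2) and vanishing only at $0$, with the following property. For every $h$ satisfying (H3) and $h(u)\le|u|^2$, the pair $(g,h)$ has the exact turnpike property with width $\tau$. Every associated costate also vanishes on $[t+\tau,T-\tau]$.*

A bound $h(u)\le K|u|^2$ is handled by multiplying $g$ by $K$.

We begin by fixing the constants. Take $R$ as in Section 4 and set $\Lambda=\log(64MR)$. Choose an integer $j\ge1$ so large that $\delta:=2(2/R)^j$ satisfies

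$$16MR^3(3+2\Lambda)\,\delta\le1, \tag{15}$$

and put $\varepsilon=(2R^2)^{-j-2}$. These constants do not depend on the norms $N_k$. We may therefore choose the norms in Lemma 4.2 so that

$$d_k:=\Lambda/\lambda_k,\qquad D:=\sum_{k\in\mathbb Z}d_k\quad\text{satisfy}\quad D(1+2/\varepsilon)\le\tau. \tag{16}$$

Let $g$ be given by (11). The next lemma supplies test trajectories for (6).

**Lemma 5.2.** *Let $k\in\mathbb Z$, $x_0\in H$ and $s\in\mathbb R$. Put $s_n=s+\sum_{i=0}^{n-1}d_{|k|+i}$, $I_n=[s_n,s_{n+1}]$, and $s_\infty=\lim s_n\le s+D$. There is a trajectory with $z(s)=x_0$ and $z(s_\infty)=0$ such that, for all $n\ge0$,*

$$\sup_{I_n}N_{|k|+n}(z)\le4M(8R)^{-n}N_k(x_0),\qquad \|v\|_{I_n}\le2(8R)^{-n}N_k(x_0).$$

**Proof.** On $I_n$ use the control that (8) provides for the norm $N_{|k|+n}$ and the state $z(s_n)$. Then

$$N_{|k|+n+1}(z(s_{n+1}))\le8Me^{-\Lambda}N_{|k|+n}(z(s_n))=(8R)^{-1}N_{|k|+n}(z(s_n)).$$

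The estimates follow by induction. They imply $v\in L^2(s,s_\infty;U)$ and $z(s_n)\to0$, so $z(s_\infty)=0$. □

Now fix an optimal pair $(y,u)$, with $p,q,w$ as in Proposition 3.1, and set

$$\Pi(s)=\langle p(s),y(s)\rangle,\qquad E=\langle q,y\rangle+\langle w,u\rangle .$$

By (6) and (4), $\Pi$ is absolutely continuous and

$$-\Pi'=E\ge g(y)+h(u)\ge0. \tag{17}$$

It thus suffices to find a zero of $\Pi$ near each end of $[t,T]$. We have no a priori bound on $\Pi$, so we measure it on a bounded scale.

Let $\Theta:\mathbb R\to(-D,D)$ be the odd, continuous, increasing function that satisfies

$$\Theta(R^{-2k})=\sum_{i\ge k}d_i\qquad(k\in\mathbb Z)$$

and is affine on each interval $[R^{-2k-2},R^{-2k}]$. Its slope on that interval is at least $d_kR^{2k}\ge1/c_k$. Put $f=\Theta\circ\Pi$, which is nonincreasing. We call a time $s\in[t,T-D]$ *slow* if

$$f(s)-f(r)\le\varepsilon(r-s)\qquad\text{for all } r\in[s,T]. \tag{18}$$

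**Lemma 5.3.** *If $s$ is slow, then $\Pi(s)=0$.*

**Proof.** Suppose instead that $R^{-2k-2}<|\Pi(s)|\le R^{-2k}$ for some $k\in\mathbb Z$.

*Claim 1. We have $N_k(y(s))\le\delta R^{-k}$.*

On $[-R^{-2k+2},R^{-2k+2}]$ the slope of $\Theta$ is at least $1/c_{k-1}$. For $r>s$ close to $s$, (17) and (18) therefore give

$$\int_s^rg(y)\le\varepsilon c_{k-1}(r-s).$$

Letting $r\downarrow s$ and using (12), we obtain $g(y(s))\le\varepsilon c_{k-1}<c_{k+j}$. By (14),

$$N_k(y(s))\le2^jN_{k+j}(y(s))\le2^{j+1}R^{-k-j}=\delta R^{-k}.$$

This proves Claim 1.

Now apply Lemma 5.2 with $x_0=y(s)$, noting that $s_\infty\le T$. Fix $n\ge0$ and write $l=k-n-1$.

*Claim 2. We have $\int_{I_n}E\le2R^{-2l}$.*

Since $|k-i-1|\le|k|+i+1$, Lemma 4.2(ii) gives $d_{k-i-1}\ge\frac12d_{|k|+i}$ for $i\ge0$. As $\varepsilon\le\frac12$, (18) yields

$$|f(s_{n+1})|\le\Theta(R^{-2k})+\frac12\sum_{i=0}^nd_{|k|+i}\le\Theta(R^{-2k})+\sum_{i=0}^nd_{k-i-1}=\Theta(R^{-2l}).$$

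Thus $|\Pi(s_{n+1})|\le R^{-2l}$. Since $\int_{I_n}E\le\Pi(s)-\Pi(s_{n+1})$, Claim 2 follows.

We now estimate the contribution of $I_n$ to (6). Lemma 4.2 and the evenness of the two sequences give

$$N_l\le2^{2n+1}N_{|k|+n},\qquad \lambda_l\le2\lambda_{|k|+n}.$$

Set $\mu_n=8M\delta(2R)^{-n}R^{-n-1}$. By Claim 1 and Lemma 5.2,

$$\sup_{I_n}N_l(z/\mu_n)\le R^{-l},\qquad\|v/\mu_n\|_{I_n}\le R^{-l}.$$

Hence (13) and the bound on $h$ imply

$$\int_{I_n}\big[g(\pm z/\mu_n)+h(\pm v/\mu_n)\big]\le c_ld_{|k|+n}+R^{-2l}\le(2\Lambda+1)R^{-2l}.$$

Apply (4) to $\pm z$ and $\pm v$, and use Claim 2. We obtain

$$\Big|\int_{I_n}\big[\langle q,z\rangle+\langle w,v\rangle\big]\Big|\le\mu_n(3+2\Lambda)R^{-2l}=8MR\,\delta(3+2\Lambda)\,2^{-n}R^{-2k}.$$

Since $z(s)=y(s)$ and $z(s_\infty)=0$, identity (6) shows that these integrals add up to $\Pi(s)$. By (15),

$$|\Pi(s)|\le16MR\,\delta(3+2\Lambda)R^{-2k}\le R^{-2k-2},$$

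which is a contradiction. □

**Proof of Theorem 5.1.** We find slow times by a selection argument in the spirit of Riesz's rising sun lemma and of the doubling lemma in [14]. Given $r_0\in[t,T-\tau]$, let $s$ minimize $f(r)+\varepsilon r$ over $[r_0,T]$. Then (18) holds, and

$$\varepsilon(s-r_0)\le f(r_0)-f(s)\le2D.$$

By (16), $s\le r_0+\tau-D\le T-D$. So $s$ is slow, and $\Pi$ has a zero in $[r_0,r_0+\tau-D]$.

Take $r_0=t$ and then $r_0=T-\tau$. Since $\Pi$ is monotone, it vanishes on the nondegenerate interval $I=[t+\tau-D,T-\tau]$. By (17), $E=0$ and $g(y)=0$ almost everywhere on $I$. By continuity, $y=0$ on $I$.

It remains to treat the costate. Almost everywhere on $I$ we have $q=\nabla g(0)=0$ and $\langle w,u\rangle=0$. Then (4) gives $\langle w,v\rangle\le|v|^2/\mu$ for all $v\in U$ and $\mu>0$, so $w=0$. If $s\in I$ and $s<T-\tau$, any state can be steered to zero on $[s,T-\tau]$. Identity (6) therefore gives $p(s)=0$. By continuity, $p=0$ on $I$. □

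**Corollary 5.4.** *In the setting of Theorem 5.1, let $V(x)$ be the least value of $\int_0^\tau[g(z)+h(v)]\,ds$ over trajectories with $z(0)=x$ and $z(\tau)=0$. Then, for every $\phi_0$ as in (H2),*

$$W(t,x)=V(x)+W(T-\tau,0)\qquad\text{for all } x\in H \text{ and } T-t\ge2\tau.$$

**Proof.** Splitting an optimal trajectory at $t+\tau$ and $T-\tau$ gives "$\ge$". For "$\le$", steer $x$ to zero in time $\tau$, rest there until $T-\tau$, and then continue optimally. □

By Section 3, Theorem 5.1 and Corollary 5.4 apply to (7) in every dimension.

## 6. Sharpness of the assumptions

Throughout this section $h(u)=\frac12|u|^2$. Proposition 3.1 then gives $u=-B^*p$ with $p$ bounded. So an optimal trajectory is driven through $BB^*$, which can be a much weaker control operator than $B$. The next theorem exploits this as soon as (3) fails.

**Theorem 6.1.** *Let $m:(0,1]\to\mathbb R$ be nonincreasing, with $m(\sigma)\ge1/\sigma$ and $\int_0^1\log m(\sigma)\,d\sigma=\infty$. There are a self-adjoint operator $A\le-I$ with compact resolvent, a bounded operator $B$, and a meager set $Z\subset H$ such that:*

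*(i) $C(\sigma)\le Ke^{m(\sigma)}$ for $0<\sigma\le1$;*

*(ii) for all $g,\phi_0$ as in (H2) and all $t<T$, an optimal trajectory starting outside $Z$ never vanishes, and two optimal trajectories with $x_1-x_2\notin Z$ are different at every time.*

**Proof.** We use a birth-and-death operator. The divergence (19) below is the familiar obstruction to intrinsic ultracontractivity; compare [5].

*Step 1: the system.* For $n\ge0$ put

$$\delta_n=\sup\{\sigma\in(0,1]:m(\sigma)>8(n+1)\},\qquad b_n=\frac{40(n+1)}{\delta_n},\qquad a_n=\min_{0\le i\le n}2^{n-i}b_i .$$

The sequence $b_n$ increases, and $a_{n+1}=\min\{2a_n,b_{n+1}\}$. Hence $n+1\le a_n\le a_{n+1}\le2a_n$. Moreover,

$$\sum_n\frac{40}{a_n}\ge\sum_n\frac{\delta_n}{n+1}=\int_0^1\sum_{8(n+1)<m(\sigma)}\frac1{n+1}\,d\sigma\ge\int_0^1\log\frac{m(\sigma)}8\,d\sigma=\infty. \tag{19}$$

Let $H=U=\ell^2(\mathbb N_0)$ and $\kappa=1/8$. With $a_{-1}=0$, define

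$$(Lz)_n=a_{n-1}(z_n-\kappa z_{n-1})-\kappa a_n(z_{n+1}-\kappa z_n),\qquad D(L)=\{z:(a_nz_n)\in\ell^2\}.$$

The off-diagonal part of $L$ has relative bound at most $3\kappa<1$ with respect to the diagonal part. By the Kato–Rellich theorem, $L$ is self-adjoint. Its resolvent is compact because $a_n\to\infty$.

The quadratic form of $L$ is $\sum a_n(z_{n+1}-\kappa z_n)^2\ge0$. It does not increase when each $z_n$ is replaced by $|z_n|$. By the Beurling–Deny criterion [17, Theorem XIII.50], $e^{-sL}$ preserves positivity. The vector $\psi=(\kappa^n)$ belongs to $D(L)$ and satisfies $L\psi=0$. We take

$$A=-I-L,\qquad (Bu)_n=4^{-n}u_n .$$

*Step 2: proof of (i).* Let $r\in[\sigma/2,\sigma]$, $z^0\in D(L)$ and $z(s)=e^{-sL}z^0$. For $0\le s\le r$ set

$$\beta(s)=4^{s/r-1},\qquad \xi_n(s)=\beta(s)^nz_n(s).$$

Then $\xi(0)=Bz^0$ and $\xi(r)=z(r)$. Since $n\le a_n$, we may differentiate $|\xi|^2$ term by term:

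$$\frac12\frac{d}{ds}|\xi|^2\le\sum_n\Big(\frac{2n}r-a_{n-1}\Big)\xi_n^2+\kappa(\beta+\beta^{-1})\sum_na_n|\xi_n\xi_{n+1}|.$$

Here $\kappa(\beta+\beta^{-1})\le\frac{17}{32}$, and

$$\sum_na_n|\xi_n\xi_{n+1}|\le\frac12a_0\xi_0^2+\frac32\sum_{n\ge1}a_{n-1}\xi_n^2 .$$

As $1-\frac{51}{64}>\frac15$, we get

$$\frac12\frac{d}{ds}|\xi|^2\le a_0\xi_0^2+\sum_{n\ge1}\Big(\frac{2n}r-\frac{a_{n-1}}5\Big)\xi_n^2 .$$

By Gronwall's lemma and density, for all $z^0\in H$,

$$|e^{rA}z^0|\le e^{S(\sigma)}|Bz^0|,\qquad S(\sigma)=\max\Big\{a_0,\ \sup_{n\ge1}\Big(2n-\frac{\sigma a_{n-1}}{10}\Big)\Big\}. \tag{20}$$

To bound $S$, let $i=\lfloor n/2\rfloor$. The definition of $a_{n-1}$ gives $a_{n-1}\ge\min\{b_i,\,40\cdot2^{n/2}\}$, and we have $2n\le4(i+1)$. The quantity $2n-\sigma b_i/10$ is nonpositive if $\sigma\ge\delta_i$. If $\sigma<\delta_i$, it is at most $4(i+1)<m(\sigma)/2$. Also,

$$2n-4\sigma2^{n/2}\le\sup_{X>0}(6\log X-4\sigma X)\le6\log(1/\sigma).$$

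Therefore $S(\sigma)\le a_0+m(\sigma)/2+6\log(1/\sigma)$.

Apply (20) to $z^0=e^{sA}\zeta$ with $r=\sigma-s$, square, and integrate over $s\in(0,\sigma/2)$. This gives

$$|e^{\sigma A}\zeta|\le\sqrt{2/\sigma}\;e^{S(\sigma)}\,\|Be^{\cdot A}\zeta\|_{(0,\sigma)}\qquad(\zeta\in H).$$

By duality, the best constant in this observability inequality is $C(\sigma)$; see [18, Section 11.2]. Since $m(\sigma)\ge1/\sigma$, we conclude that $C(\sigma)\le K\sigma^{-7}e^{m(\sigma)/2}\le Ke^{m(\sigma)}$.

*Step 3: proof of (ii).* For $N\ge1$ define $\chi^N$ by $\chi^N_0=0$ and

$$a_n(\chi^N_{n+1}-\kappa\chi^N_n)=\begin{cases}\kappa^{-n},&n<N,\\ 0,&n\ge N.\end{cases}$$

Then $\chi^N\in D(L)$, and $0\le\chi_n^N\le8^n$ by induction. The only nonzero entries of $L\chi^N$ are $-\kappa$ at $n=0$ and $\kappa^{1-N}$ at $n=N$. Thus $-L\chi^N\le\psi$ componentwise, and positivity gives

$$0\le e^{-sL}\chi^N=\chi^N+\int_0^se^{-rL}(-L\chi^N)\,dr\le\chi^N+s\psi .$$

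Since $B^2$ multiplies the $n$th entry by $16^{-n}$, it follows that

$$|B^2e^{sA}\chi^N|\le3\qquad\text{for all } s\ge0 \text{ and } N\ge1. \tag{21}$$

On the other hand, by (19),

$$\langle\psi,e^{sA}\chi^N\rangle=e^{-s}\langle\psi,\chi^N\rangle\ge\kappa e^{-s}\sum_{n<N}\frac1{a_n}\longrightarrow\infty\qquad(N\to\infty).$$

By the Banach–Steinhaus theorem, the set

$$Z=\bigcup_{i\in\mathbb N}\Big\{x:\ \sup_N|\langle x,e^{iA}\chi^N\rangle|<\infty\Big\}$$

is meager.

Take $t=0$, and suppose that an optimal trajectory from $x$ vanishes at time $r$. For any integer $i\ge r$,

$$e^{iA}x=\int_0^re^{(i-s)A}B^2p(s)\,ds.$$

By (21), $|\langle x,e^{iA}\chi^N\rangle|\le3\int_0^r|p|\,ds$ for all $N$. Hence $x\in Z$. The same argument applies to the difference of two optimal trajectories. □

**Corollary 6.2.** *Let $m:(0,1]\to\mathbb R$ be nonincreasing with $m(\sigma)\ge1/\sigma$. The following are equivalent:*

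*(a) every system satisfying (H0), (H1) and $C(\sigma)=O(e^{m(\sigma)})$ admits a cost $g$ as in (H2) such that $(g,\frac12|\cdot|^2)$ has the exact turnpike property with some width;*

*(b) every such system admits such a cost for each prescribed width;*

*(c) $\int_0^1\log m(\sigma)\,d\sigma<\infty$.*

**Proof.** Theorem 5.1 gives (c) ⇒ (b), and (b) ⇒ (a) is immediate. Theorem 6.1 gives (a) ⇒ (c). □

For example, a bound $C(\sigma)\le K\exp\exp(\sigma^{-\beta})$ is sufficient when $0<\beta<1$ and insufficient when $\beta=1$.

We turn to the regularity of $g$. A nonnegative $C^{1,1}$ function with $g(0)=0$ is $O(|x|^2)$ near the origin, so the next theorem excludes $\theta=1$.

**Theorem 6.3.** *Assume (H0)–(H2), with $A$ self-adjoint and $g(x)\le K|x|^2$ near $0$. If an optimal trajectory vanishes on a nondegenerate interval, then its initial state is $0$.*

**Proof.** Let $t=0$, and suppose $y=0$ on $[S,S']$ with $0<S<S'$. On this interval $u=0$ by optimality, and $q=0$ because $\partial g(0)=\{0\}$. Hence $B^*e^{(S'-s)A}p(S')=0$ for $s\in(S,S')$. By analyticity this holds for all $s<S'$. Therefore

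$$u(s)=-\int_s^SB^*e^{(r-s)A}q(r)\,dr,\qquad 0<s<S.$$

The bound $g(x)\le K|x|^2$ holds on every ball, with $K$ depending on the ball. By convexity, $|q||y|\le\sup_{|\xi|\le2|y|}g(\xi)$, so $|q|\le K|y|$ along the trajectory. Now (H1) and Young's convolution inequality give

$$\|e^\varphi u\|_{(0,S)}\le K\|e^\varphi y\|_{(0,S)} \tag{22}$$

for every increasing function $\varphi$, with $K$ independent of $\varphi$.

We conclude with a Carleman argument of the type used by Lions and Malgrange [13]. Let $P=\omega-A$ and $\varphi(s)=k(s+1)^2$, where $k\ge1$. Suppose that $z'+Pz=P^\gamma F$, with $F\in L^2(0,S;H)$ and $z(0)=z(S)=0$. Let $\pi$ be a spectral projection of $P$ for a bounded interval, and put $Y=e^\varphi P^{-\gamma}\pi z$. Integration by parts gives, with all norms taken on $(0,S)$,

$$\|e^\varphi\pi F\|^2=\|Y'+(P-\varphi')Y\|^2=\|Y'\|^2+\|(P-\varphi')Y\|^2+2k\|Y\|^2 .$$

For all $\mu\ge0$ we have $(\mu-\varphi')^2+2k\ge K^{-1}k^{1-2\gamma}\mu^{2\gamma}$. This is seen by treating $\mu\le4k(S+1)$ and $\mu>4k(S+1)$ separately. Letting $\pi$ increase to the identity, we obtain

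$$\|e^\varphi z\|_{(0,S)}\le Kk^{\gamma-1/2}\|e^\varphi F\|_{(0,S)}. \tag{23}$$

Fix $r\in(0,S)$ and a smooth function $\zeta$ with $\zeta(0)=0$ and $\zeta=1$ on $[r,S]$. Apply (23) to $z=\zeta y$, for which

$$F=\zeta P^{-\gamma}Bu+(\omega\zeta+\zeta')P^{-\gamma}y .$$

Together with (22), this gives $\|e^\varphi y\|_{(r,S)}\le K_rk^{\gamma-1/2}\|e^\varphi y\|_{(0,S)}$. Since $\gamma<1/2$, for large $k$ we have

$$\|e^{\varphi-\varphi(r)}y\|_{(r,S)}\le\|y\|_{(0,r)} .$$

Letting $k\to\infty$ shows that $y=0$ on $(r,S)$. As $r$ is arbitrary, $x=0$. □

Finally, we show that the cost (11) cannot be replaced by an integral functional when the width is small.

**Proposition 6.4.** *For system (7) there is $\tau_0>0$, depending only on $\Omega$ and $c$, with the following property. Let $g(y)=\int_\Omega g_0(y(\xi))\,d\xi$ satisfy (H2), where $g_0\ge0$ is convex and $g_0(0)=0$. Then $(g,\frac12|\cdot|^2)$ does not have the exact turnpike property with any width $\tau<\tau_0$.*

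**Proof.** Suppose that the property holds with $\tau\le1/2$. Take $[t,T]=[0,2\tau]$ and $\phi_0=0$. Put $\rho=e^{c^2}$ and $\mu=\min\{g_0(\rho),g_0(-\rho)\}$. Let $x\equiv\pm1$, with the sign for which this minimum is attained. The zero control then costs at most $2\tau|\Omega|\mu$.

If $\mu=0$, the zero control is optimal, and its trajectory never vanishes. So $\mu>0$. By convexity, $|r|\le\rho+\rho g_0(r)/\mu$ for all real $r$. The optimal state therefore satisfies

$$\int_0^{2\tau}\!\!\int_\Omega|y|\le4\tau\rho|\Omega| .$$

Fix $\zeta\in C_c^\infty(\Omega)$ with $\int_\Omega\zeta=1$. Testing (7) with $\zeta$ on $(0,\tau)$ and using $y(\tau)=0$, we get

$$1\le4\tau\rho|\Omega|\,\sup_\Omega|(\Delta+c^2)\zeta| .$$

This bounds $\tau$ from below. □

**Remark 6.5.** Corollary 6.2 concerns classes of systems defined by a bound on $C$. It does not say that (3) is necessary for an individual system. We also leave open whether some integral cost gives (7) the exact turnpike property with a large width.

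## References

[1] B.D.O. Anderson and J.B. Moore, *Linear system optimisation with prescribed degree of stability*, Proc. IEE, 116 (1969), 2083–2087.

[2] V. Barbu and Th. Precupanu, "Convexity and Optimization in Banach Spaces," Editura Academiei, Bucharest, 1986.

[3] J. Bergh and J. Löfström, "Interpolation Spaces," Springer, Berlin, 1976.

[4] J.-M. Coron and H.-M. Nguyen, *Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach*, Arch. Ration. Mech. Anal., 225 (2017), 993–1023.

[5] E.B. Davies and B. Simon, *Ultracontractivity and the heat kernel for Schrödinger operators and Dirichlet Laplacians*, J. Funct. Anal., 59 (1984), 335–395.

[6] S. Faggian, *Boundary-control problems with convex cost and dynamic programming in infinite dimension. Part I: The maximum principle*, Differential Integral Equations, 17 (2004), 1149–1174.

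[7] E. Fernández-Cara and E. Zuazua, *The cost of approximate controllability for heat equations: the linear case*, Adv. Differential Equations, 5 (2000), 465–514.

[8] L. Grüne, M. Schaller, and A. Schiela, *Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations*, J. Differential Equations, 268 (2020), 7311–7341.

[9] M. Gugat, M. Schuster, and E. Zuazua, *The finite-time turnpike phenomenon for optimal control problems: stabilization by non-smooth tracking terms*, arXiv:2006.07051.

[10] J.B. Keller, *On solutions of $\Delta u=f(u)$*, Comm. Pure Appl. Math., 10 (1957), 503–510.

[11] I. Lasiecka and R. Triggiani, "Control Theory for Partial Differential Equations," Vol. I, Cambridge University Press, Cambridge, 2000.

[12] G. Lebeau and L. Robbiano, *Contrôle exact de l'équation de la chaleur*, Comm. Partial Differential Equations, 20 (1995), 335–356.

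[13] J.-L. Lions and B. Malgrange, *Sur l'unicité rétrograde dans les problèmes mixtes paraboliques*, Math. Scand., 8 (1960), 277–286.

[14] P. Poláčik, P. Quittner, and Ph. Souplet, *Singularity and decay estimates in superlinear problems via Liouville-type theorems, I*, Duke Math. J., 139 (2007), 555–579.

[15] A. Polyakov, J.-M. Coron, and L. Rosier, *On boundary finite-time feedback control for heat equation*, 20th IFAC World Congress, Toulouse, 2017.

[16] A. Porretta and E. Zuazua, *Long time versus steady state optimal control*, SIAM J. Control Optim., 51 (2013), 4242–4273.

[17] M. Reed and B. Simon, "Methods of Modern Mathematical Physics," Vol. IV, Academic Press, New York, 1978.

[18] M. Tucsnak and G. Weiss, "Observation and Control for Operator Semigroups," Birkhäuser, Basel, 2009.

[19] J.L. Vázquez, *A strong maximum principle for some quasilinear elliptic equations*, Appl. Math. Optim., 12 (1984), 191–202.

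[20] W. Weng, Y. Chitour, and P. Mason, *Finite-time stabilization of linear systems via optimal control*, arXiv:2607.22191.

[21] S. Xiang, *Quantitative rapid and finite time stabilization of the heat equation*, arXiv:2010.04696.
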